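# The Price of Many Constraints in Safe Non-convex Black-box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function under $m$ unknown smooth Lipschitz constraints, when only feasible points may be measured. Given a bounded initial barrier gap, the log barrier method of Usmanova, Krause and Kamgarpour finds an $\eta$-approximate KKT pair, scaled by the largest multiplier, in $O(m/\eta^3)$ steps. We determine how far this can be improved. For small $\eta$, and in dimension $d$ exceeding $m/\eta^2$ by a logarithmic factor, every randomized algorithm needs $\Omega(m/\eta^2)$ gradient calls, $\Omega(dm/\eta^2)$ exact measurements, or $\Omega(d^2\sigma^2m^4/\eta^6)$ measurements with Gaussian noise of variance $\sigma^2$. A safe quasi-Newton barrier method attains the first two bounds, without a constraint qualification. It attains the third up to a logarithm if $m\ge\eta^{-2}$, the objective is Lipschitz, and $\sigma$ and the initial slacks are at least $\eta$. Finally, for Lipschitz objectives with bounded objective gap, scaling by the $\ell_p$-norm of the multipliers admits a first-order bound independent of $m$ and $d$ exactly when $p<2$. The optimal such bound is $\Theta(\eta^{-2/(2-p)})$.

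## 1 INTRODUCTION

When a machine or a controller is tuned by experiments, every trial must respect safety constraints that are known only through measurements. There can be many of them, for instance one per sensor and time step. A single experiment reports all of them at once, so one might hope that their number $m$ has little effect on the number of experiments.

Usmanova et al. (2019) solve such problems by gradient descent on a log barrier with a safe step size. Their bound of $O(m/\eta^3)$ steps exceeds the unconstrained rate $\eta^{-2}$ by two factors, $m$ and $1/\eta$. We show that no algorithm can remove the first in high dimension. The second can be removed using only the information that their method already uses.

**Related work.** The rate $\eta^{-3}$ for barrier gradient descent is due to Hinder and Ye (2019, Claim 2), who scale the KKT residual by the $\ell_1$-norm of the multipliers. With noise, Usmanova et al. (2024) use $\tilde O(d^2/\eta^7)$ measurements for fixed $m$ under a constraint qualification. Usmanova and Levy (2025) use $\tilde O(\eta^{-6})$ stochastic first-order calls for one constraint.

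The exponent 2 is known for other methods and related criteria. See Cartis et al. (2014) for infeasible iterates, Guo et al. (2023) for a safe method that solves a quadratically constrained subproblem per step, and the LUR framework (2026) for strictly feasible iterates. To our knowledge, it has not been obtained from barrier gradients alone, and the optimal dependence on $m$ was unknown.

Carmon et al. (2020) prove the unconstrained bound $\Omega(\eta^{-2})$ with a chain of hidden directions. Peng et al. (2026), Xia and Yuan (2026) and Zhang et al. (2026) prove zeroth-order bounds that grow with $d$. Our stage-by-stage coupling is of the kind used by Zhang et al., and our hypercube argument for noisy values follows Shamir (2013). Hamaguchi et al. (2026) place a chain inside a constraint to prove that $\Omega(\eta^{-2})$ projections are needed. None of these bounds grows with $m$.

**Our Contributions.**

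1. We prove high-dimensional lower bounds that grow like $m$ for exact oracles and like $m^4$ with noise (Theorem 1). They allow infeasible queries and hold for a known linear objective.
2. We give a safe barrier method that matches the exact bounds (Theorem 2). It matches the noisy bound under the conditions in Table 1 (Theorem 3).
3. For Lipschitz objectives with bounded objective gap, we find the high-dimensional first-order complexity for every $\ell_p$ scaling (Theorem 4).

| Cost | Usmanova et al. (2019) | Lower bound, large $d$ | Algorithm 1 |
|---|---|---|---|
| Steps (gradient calls) | $O(m/\eta^3)$ | $\Omega(m/\eta^2)$ | $O(m/\eta^2)$ |
| Exact measurements | $O(dm/\eta^3)$ | $\Omega(dm/\eta^2)$ | $O(dm/\eta^2)$ |
| Noisy measurements | $\tilde O(d^3\sigma^2m^5/\eta^7)$ (a) | $\Omega(d^2\sigma^2m^4/\eta^6)$ | $\tilde O(d^2\sigma^2m^4/\eta^6)$ (b) |

*Table 1: Bounds for the $\ell_\infty$-scaled criterion. The powers of $m$ for Usmanova et al. are read from their Lemma 6 and Algorithm 2. (a) If the slacks along the run stay $\Omega(\eta)$. (b) If $\eta^{-2}\le m\le d^2$, the objective is Lipschitz, and $\sigma$ and the initial slacks are at least $\eta$.*

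## 2 PROBLEM STATEMENT

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_H^2=v^\top Hv$, and $a_+=\max\{a,0\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\eta\le1$.

**Problem formulation.** The task is
$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m.$$
All functions are continuous on $\mathbb R^d$, and the feasible set $D$ is compact. The slacks are $s^i=-f^i$, and the log barrier is $B_\eta=f^0-\eta\sum_i\ln s^i$.

**Assumption 1.** On $D$, the functions $f^0,\dots,f^m$ are $M$-smooth and $f^1,\dots,f^m$ are $L$-Lipschitz.

**Assumption 2.** A strictly feasible $x_0$ is given, and $B_\eta(x_0)-\inf B_\eta\le\Delta$.

This is the setting of Usmanova et al. (2019). We treat $L,M,\Delta\ge1$ as known constants. Asymptotic notation may depend on them and on the parameter $p$ below, and $\tilde O$ also hides logarithms.

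Assumption 1 applies only on $D$. To prove that a segment from a strictly feasible point is strictly feasible, we apply it up to the first point where a slack vanishes and obtain a contradiction. We call this the *first exit argument*. It shows, for example, that the ball of radius $\min_is^i(x)/(2L)$ around $x$ is feasible.

**Oracle information.** One call at $x$ returns the following for all $i=0,\dots,m$.

- **FO:** $f^i(x)$ and $\nabla f^i(x)$.
- **EZO:** $f^i(x)$.
- **SZO:** $f^i(x)$ plus zero-mean $\sigma$-sub-Gaussian noise, independent across calls and indices.

A run is *safe* if all its calls are in $D$.

**Optimality criterion.** Let $\mathcal L(x,\lambda)=f^0(x)+\sum_i\lambda^if^i(x)$ and $p\in[1,\infty]$. We call $(x,\lambda)$ an *$(\eta,p)$-KKT pair* if
$$x\in D,\qquad\lambda\ge0,\qquad\max_i\lambda^is^i(x)\le\eta,\qquad\|\nabla_x\mathcal L(x,\lambda)\|\le\eta(1+\|\lambda\|_p).$$
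The criterion of Usmanova et al. (2019) is the case $p=\infty$.

## 3 PRELIMINARIES

### 3.1 A hard function without constraints

We need one function that is hard for all three oracles. It is only a tool, and we claim no novelty for the unconstrained rates it gives.

Let $w=(y_1,\dots,y_T,z)$ with $y_j\in\mathbb R^{d_1}$ and $z\in\mathbb R^n$. For hidden unit vectors $u_j\in\mathbb R^{d_1}$ and $v_j\in\mathbb R^n$, put
$$a_j=\|y_j-u_j\|^2,\qquad b_j=\|z-v_j\|^2.$$
Fix smooth nondecreasing functions $\phi_{a,b}$ equal to 0 on $(-\infty,a]$ and to 1 on $[b,\infty)$. Let $\phi=\phi_{1/8,1/4}$ and $K=1-\phi_{1/4,1/2}$. Define
$$\pi(a)=4\int_a^\infty(1-\phi_{2,3}),\qquad A(a)=(4+24\max\phi')\int_a^\infty K,$$
$$Z_j=\sum_{l<j}\phi_{1/16,1/8}(a_l)^2,\qquad\chi_j=1-\phi_{0,1}(Z_j).$$
The function is $h(w)=\|w\|^2-W(w)$, where
$$W=\sum_{j=1}^TW_j,\qquad W_j=A(a_j)+\chi_j\,\phi(a_j)\big[\pi(b_j)+K(b_j)\pi(a_j)\big].$$
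Informally, finding $u_1,\dots,u_{j-1}$ exposes a signal about $v_j$, and finding $v_j$ exposes a signal about $u_j$.

**Lemma 1.** *We have $0\le W\le CT$, $\|\nabla W\|\le C\sqrt T$ and $\|\nabla^2W\|\le C$. If $\|\nabla h(w)\|\le1/2$, then $a_j\le1/16$ for all $j$.*

**Lemma 2.** *Let $q=1/2$ if calls return $h$ and $\nabla h$. Let $q=n/16$ if they return $h$, and $q=cn^2\tilde\sigma^2$ if they return $h$ plus independent $\mathcal N(0,\tilde\sigma^2)$ noise. Suppose $\min\{d_1,n\}\ge C\ln(2+T+q)$. For every randomized algorithm making at most $Tq/2$ calls, there are hidden vectors for which its output satisfies $\|\nabla h\|\le1/2$ with probability at most $3/8$.*

Appendices A and B contain the proofs.

### 3.2 Barrier gradient estimation

For $\tau\ge0$ let
$$\psi(s)=\eta(\tau/s-\ln s),\qquad B=f^0+\sum_i\psi(s^i).$$
We use $\tau=0$, so that $B=B_\eta$, except under noise. Put
$$\lambda^i(x)=-\psi'(s^i(x)),\qquad\Lambda(x)=1+\|\lambda(x)\|_p.$$
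Then $\nabla B(x)=\nabla_x\mathcal L(x,\lambda(x))$. Fix $c_0=10^{-8}$. A *barrier call* at a strictly feasible $x$ returns one vector $g(x)$ and one number $\hat\Lambda(x)$ such that
$$\|g(x)-\nabla B(x)\|\le\tfrac12c_0\eta\Lambda(x),\qquad\Lambda(x)\le\hat\Lambda(x)\le2\Lambda(x).\tag{1}$$

**Lemma 3.** *(a) A barrier call can be implemented safely with one FO call or with $d+1$ EZO calls.*

*(b) Let $p=\infty$, $m\le d^2$ and $\sigma\ge\eta$, and let $f^0$ be $L$-Lipschitz on $D$. Suppose all slacks at $x$ are at least a known $\alpha\in(0,\eta/m]$. Then $O\big(d^2\sigma^2m\,\eta^{-2}\alpha^{-2}\ln(2d/\delta)\big)$ safe SZO calls give (1) with probability at least $1-\delta$.*

Appendix C contains the proof.

## 4 LOWER BOUNDS

**Idea of the construction.** We put the same hard function into every constraint and add linear terms whose gradients form a regular simplex. These terms cancel only if the multipliers are nearly equal. The Lagrangian then contains $m$ copies of the hard function, while the largest multiplier accounts for only one.

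We give the construction for general $p$. Choose $1\le k\le m$ with
$$\eta\,k^{(1/p-1/2)_+}\le1/32.\tag{2}$$
Set $\kappa=k^{1-1/p}$, $r=48\eta/\kappa$ and $T=\lfloor c\kappa/\eta^2\rfloor$. We take $\eta$ small enough that $T\ge1$. For small $c$, Lemma 1 gives
$$0\le r^2W\le\frac1{2\kappa},\qquad r\|\nabla W\|\le1.$$
Write $x=(t,\zeta,w)$, where $t\in\mathbb R$ and $\zeta$ ranges over the subspace $\{\zeta\in\mathbb R^k:\sum_i\zeta_i=0\}$. The dimension is $d=k+Td_1+n$. Define
$$f^0(x)=t,\qquad f^i(x)=\Big(\frac t\kappa-1\Big)_+^2-\frac t\kappa+r^2h(w/r)-\zeta_i\quad(1\le i\le k),\tag{3}$$
and $f^i\equiv-m$ for $i>k$.

**Lemma 4.** *Problem (3) has the following properties.*

*(a) $D$ is compact, and Assumption 1 holds with $L=6$ and an absolute constant $M=M_0$.*

*(b) The point $(1,0,0)$ is strictly feasible and has objective gap at most $3/2$. If $p=\infty$ and $k=m$, the point $(m\eta,0,0)$ has slacks at least $\eta$ and barrier gap at most $1/2$.*

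*(c) Every $(4\eta,p)$-KKT pair satisfies $\|\nabla h(w/r)\|\le1/2$.*

*Proof.* (a) Averaging the first $k$ constraints shows that on $D$,
$$(t/\kappa-1)_+^2-t/\kappa+\|w\|^2\le1/(2\kappa).$$
Hence $-1/2\le t\le3\kappa$ and $\|w\|^2\le7/4$. The constraints also give $\zeta_i\ge-7/4$, and the $\zeta_i$ sum to zero. So $D$ is compact. On the convex set defined by these bounds, the three blocks of $\nabla f^i$ have norms at most 3, 1 and 4. Smoothness follows from Lemma 1.

(b) Since $h(0)\le0$, the first $k$ slacks at $(t,0,0)$ are at least $t/\kappa$ for $0<t\le\kappa$. Together with $t\ge-1/2$ on $D$, this proves the first claim. For the second, $\kappa=m$ and the mean slack at any point is at most $(t+1/2)/m$. By concavity of the logarithm,
$$B_\eta(x)\ge t-m\eta\ln\frac{t+1/2}m\ge m\eta-\frac12-m\eta\ln\eta\ge B_\eta(m\eta,0,0)-\frac12.$$

(c) Let $\varepsilon=4\eta(1+\|\lambda\|_p)$ and $\ell=\kappa^{-1}\sum_{i\le k}\lambda^i$. The three blocks of $\nabla_x\mathcal L$ give
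$$1-\ell\le\varepsilon,\qquad\sum_{i\le k}(\lambda^i-\kappa\ell/k)^2\le\varepsilon^2,\qquad48\eta\ell\,\|\nabla h(w/r)\|\le\varepsilon.\tag{4}$$
By complementarity, the multipliers with $i>k$ sum to at most $4\eta\le1/8$. The middle inequality in (4) therefore gives
$$\|\lambda\|_p\le\ell+k^{(1/p-1/2)_+}\varepsilon+1/8.$$
By (2), $\varepsilon\le4\eta(9/8+\ell)+\varepsilon/8$. Thus $\varepsilon\le8\eta(1+\ell)\le(1+\ell)/4$. The first inequality in (4) now gives $\ell\ge3/5$, so $\varepsilon\le24\eta\ell$. The last inequality in (4) proves the claim. ∎

**Theorem 1.** *Let $L\ge6$, $M\ge M_0$, $\Delta\ge1$, $\eta\le c$, $m\ge1$ and*
$$d\ge Cm\eta^{-2}\ln(2+d+\sigma),\tag{5}$$
*where $\sigma=0$ for exact oracles. Suppose a randomized algorithm makes at most $N$ calls, feasible or not. Suppose it returns a $(4\eta,\infty)$-KKT pair with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2. Then*
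$$N\ge\frac{cm}{\eta^2}\ \text{ for FO},\qquad N\ge\frac{c\,dm}{\eta^2}\ \text{ for EZO},\qquad N\ge\frac{c\,d^2\sigma^2m^4}{\eta^6}\ \text{ for SZO}.$$
*The hard problems have a known linear objective, initial slacks at least $\eta$, and Gaussian noise in the SZO case.*

*Proof.* Use (3) with $p=\infty$, $k=\kappa=m$ and $x_0=(m\eta,0,0)$. The numbers $T$ and $q$ below are polynomially bounded in $2+d+\sigma$. So we may take $d_1$ of order $\ln(2+d+\sigma)$, and (5) leaves $n\ge d/2$. The dimension condition of Lemma 2 then holds.

One FO or EZO call is simulated by one call of the same kind to $h$. After known terms are subtracted, an SZO call gives $m$ independent $\mathcal N(r^2h(w/r),\sigma^2)$ samples. Their deviations from their mean are independent of the mean and have a known law. So the call is simulated by one noisy value of $h$ with variance
$$\tilde\sigma^2=\frac{\sigma^2}{mr^4}=\frac{\sigma^2m^3}{(48\eta)^4}.$$
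By Lemma 4(c), a successful output gives a point with $\|\nabla h\|\le1/2$. Lemma 2 yields $N>Tq/2$, which gives all three bounds. ∎

## 5 ALGORITHM

Barrier gradient descent is slow because the barrier has large curvature along the normals of nearly active constraints. This curvature stays almost constant over many steps, long enough to be learned from gradient differences.

We learn it with BFGS updates, analysed through the potential of Byrd and Nocedal (1989). The shifted secant vector follows Li and Fukushima (2001), and the lengthened probe follows Xie et al. (2020). Reusing curvature over several steps is also the idea of Doikov et al. (2023).

For this method set $\kappa=m^{1-1/p}$ and
$$C_0=64(L+M),\qquad\beta=\frac{c_0\eta}{\sqrt{C_0\kappa}},\qquad n_0=\Big\lfloor\frac{\sqrt\eta}{128\beta}\Big\rfloor,\qquad J_0=\Big\lceil\frac{2L}\eta\Big\rceil.$$

**Algorithm 1: Safe quasi-Newton barrier method.** Start with $x=x_0$.

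1. Begin an epoch with *anchor* $\bar x=x$. Set $\Gamma=\hat\Lambda(\bar x)$, $\rho=C_0\kappa\Gamma^2$, $R=\eta\Gamma/\rho$ and $P=\rho I$.
2. Obtain $g=g(x)$. If $\|g\|\le\eta\Gamma/4$, return $x$.
3. Set $v=-RP^{-1}g/\|P^{-1}g\|$, $y=g(x+v)-g+\rho v$ and $Q=\langle y,v\rangle$. Update
$$P\leftarrow P-\frac{Pvv^\top P}{v^\top Pv}+\frac{yy^\top}Q.$$
4. If $-\langle g,v\rangle\ge8\beta\sqrt Q$, *move* to $x+\beta v/\sqrt Q$. Otherwise record a *stall* at $x$.
5. If this epoch has made $n_0$ moves, go to 1. If it has had $n_0$ stalls, go to 6. Otherwise go to 2.
6. From each stall point of this epoch in turn, take $J_0$ steps $z\leftarrow z-\frac R{16J_0}\frac{g(z)}{\|g(z)\|}$. Return the first $z$ with $\|g(z)\|\le\eta\Gamma/4$.

The matrix $P^{-1}$ can be maintained by the usual rank-two formula. No subproblems or linear systems are solved.

## 6 SAFETY AND CONVERGENCE

### 6.1 Safety

Fix an epoch. For the analysis only, define
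$$H(x)=\rho I+\sum_i\psi''(s^i(x))\nabla f^i(x)\nabla f^i(x)^\top,\qquad H=H(\bar x),$$
and the convex set
$$U=\{\bar x+a+b:\ \|a\|_H\le\sqrt\eta/64,\ \|b\|\le R\}.$$

**Lemma 5.** *Under Assumption 1, every $x\in U$ satisfies*
$$|s^i(x)/s^i(\bar x)-1|\le1/16,\qquad\Gamma/3\le\Lambda(x)\le2\Gamma,\qquad H/2\preceq H(x)\preceq2H.$$
*If also $x+v\in U$, then*
$$\nabla B(x+v)-\nabla B(x)+\rho v=Gv+e,\qquad H/2\preceq G\preceq2H,\quad\|e\|\le\rho\|v\|/32,\tag{6}$$
$$\tfrac15\|v\|_H^2-\tfrac\rho2\|v\|^2\le B(x+v)-B(x)-\langle\nabla B(x),v\rangle\le\|v\|_H^2.\tag{7}$$

Appendix D contains the proof. All barrier calls of the epoch will lie in $U$.

### 6.2 Convergence

**Theorem 2.** *Let Assumption 1 hold, let $p\in[1,\infty]$ and $\tau\ge0$, and suppose $B(x_0)-\inf B\le\Delta$. Algorithm 1 returns $x$ with $\|\nabla B(x)\|\le\eta\Lambda(x)$ after at most*
$$C\,\frac{(L+M)\kappa\Delta}{\eta^2}+C\,\frac{L\sqrt{(L+M)\kappa}}{\eta^{3/2}}$$
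*barrier calls, all strictly feasible.*

*In particular, under Assumptions 1 and 2, it safely finds an $(\eta,\infty)$-KKT pair with $O(m/\eta^2)$ FO calls or $O(dm/\eta^2)$ EZO calls.*

Appendix E contains the proof. For $p=1$, the theorem improves the $O(\eta^{-3})$ barrier gradients of Hinder and Ye to $O(\eta^{-2})$, independently of $m$ and $d$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose also that $f^0$ is $L$-Lipschitz on $D$, $\min_is^i(x_0)\ge\eta$, $\sigma\ge\eta$ and $\eta^{-2}\le m\le d^2$. Run Algorithm 1 with $p=\infty$ and $\tau=1/(Lm)$. With probability at least $1-\delta$, it is safe and yields a $(4\eta,\infty)$-KKT pair from*
$$O\Big(\frac{d^2\sigma^2m^4}{\eta^6}\ln\frac{2d}\delta\Big)$$
*SZO calls.*

Appendix F contains the proof. When $m\ge\eta^{-2}$ and $\sigma\ge\eta$, the hard problems of Theorem 1 satisfy these hypotheses. The two bounds then match up to the logarithm.

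### 6.3 Other scalings

**Theorem 4.** *Fix $p\in[1,\infty]$, $L\ge6$, $M\ge M_0$ and $\Delta\ge2$. Consider problems satisfying Assumption 1 in which $f^0$ is $L$-Lipschitz on $D$, $x_0$ is strictly feasible, and $f^0(x_0)-\min_Df^0\le\Delta$. Let $\eta\le c$, and let (5) hold with $\sigma=0$. The optimal number of FO calls for finding an $(\eta,p)$-KKT pair is*
$$\Theta\big(\min\{m^{1-1/p}\eta^{-2},\ \eta^{-2/(2-p)}\}\big)\quad\text{if }p<2,\qquad\Theta\big(m^{1-1/p}\eta^{-2}\big)\quad\text{if }p\ge2.$$
*The lower bounds cover randomized unsafe algorithms with success probability $1/2$. The upper bounds are attained safely in every dimension.*

Appendix G contains the proof.

**Discussion.** The threshold $p=2$ has a simple source. Concentrating the multipliers on $k$ randomly sampled constraints causes an error of order $\|\lambda\|_1k^{-1/2}$. It also ensures a tolerance of at least $\eta\|\lambda\|_1k^{1/p-1}$. As $k$ grows, the tolerance overtakes the error only if $p<2$.

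Our results have three limitations. The lower bounds need high dimension. For $m<\eta^{-2}$ we do not prove a matching noisy upper bound, although Lemma 3(b) gives one if the slacks are known to stay $\Omega(\eta/m)$. Finally, the constants in Algorithm 1 are chosen for a short proof and are not meant for practice.

## 7 EXAMPLE

The extra factor $1/\eta$ is present in the actual running time of the exact method 0-LBM of Usmanova et al. (2019). That method follows a finite-difference estimate of $-\nabla B_\eta$, with step size at most $\big(\sum_i4\eta L^2/(s^i)^2\big)^{-1}$.

Take $m\ge4$ even and $L=M=1$. Starting at the origin of $\mathbb R^2$, minimize $-4\eta x_1$ subject to $-1\le x_1\le1+1/\eta$ and to $(m-2)/2$ copies of each constraint $\pm x_2\le\eta$. The barrier gap is at most $8+\eta\ln(1+1/\eta)\le9$. Finite differences are exact, so by symmetry the iterates keep $x_2=0$.

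While $0\le x_1\le1/\eta$, complementarity forces $\|\lambda\|_\infty\le1$ and bounds the multiplier of the right wall by $\eta$. The residual is then at least $3\eta$, and the tolerance is at most $2\eta$. So this segment supports no $(\eta,\infty)$-KKT pair.

On the same segment $\partial_1B_\eta\in[-5\eta,-3\eta]$, so a step advances by at most $5\eta^2/(4(m-2))$. Hence 0-LBM needs at least $4(m-2)/(5\eta^3)$ steps.

## 8 CONCLUSION

In high dimension, the $O(m/\eta^3)$ steps of the safe log barrier method can be reduced to order $m/\eta^2$ and no further. Barrier gradients and the size of the multipliers suffice to reach this limit safely. Under noise, the unavoidable factor is $m^4$. The optimal dependence on $m$ in low dimension is left open.

## Appendix A: Proof of Lemma 1

**Derivative bounds.** Each one-variable function in the construction is constant on $[3,\infty)$. Its composition with $a_j$ or $b_j$ therefore has value, gradient and Hessian bounded by an absolute constant. The sum $\sum_jA(a_j)$ is separable over blocks, so it satisfies the three bounds.

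The Hessian of $Z_j$ is block diagonal and bounded. Also $\|\nabla Z_j\|^2\le CZ_j$, because $Z_j$ is a sum of squares of functions of different blocks. Since $\phi_{0,1}$ is constant beyond 1, the gradient and Hessian of $\chi_j$ are bounded. Finally, $\chi_j\phi(a_j)$ vanishes with all its derivatives unless $j$ is the first index with $a_j\ge1/8$. So at any point, at most one of the remaining terms of $W$ contributes.

**Stationary points.** Let $\|\nabla h(w)\|\le1/2$, and suppose $j$ is the first index with $a_j>1/16$. Regard $W$ as a function of the numbers $a_l,b_l$, and put $\gamma=-\partial W/\partial a_j$. Then
$$\nabla_{y_j}h=2\big[u_j+(1+\gamma)(y_j-u_j)\big],$$
so $|1+\gamma|\sqrt{a_j}\le5/4$. In particular,
$$\gamma\ge0\ \Rightarrow\ a_j<2,\qquad\gamma\ge4\ \Rightarrow\ a_j\le1/16.\tag{8}$$
We have $\chi_j=1$ and $0\le\pi\le12$. The terms $W_l$ with $l<j$ do not involve $a_j$, and those with $l>j$ are nonincreasing in $a_j$. Hence
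$$\gamma\ge-A'(a_j)-24\phi'(a_j)-\phi(a_j)K(b_j)\pi'(a_j).$$
If $a_j\le1/4$, this gives $\gamma\ge4$, contradicting (8). So $a_j>1/4$ and $\gamma\ge-K(b_j)\pi'(a_j)\ge0$. By (8), $a_j<2$, and therefore $\gamma\ge4K(b_j)$.

At this point only $W_j$ contributes to $\nabla_zW$. Thus
$$\nabla_zh=2\big[v_j+(1+\gamma')(z-v_j)\big],\qquad\gamma'=-\pi'(b_j)-K'(b_j)\pi(a_j)\ge0.$$
The reasoning behind (8) gives $b_j<2$, then $\gamma'\ge4$, and then $b_j\le1/16$. So $K(b_j)=1$ and $\gamma\ge4$, again contradicting (8). ∎

## Appendix B: Proof of Lemma 2

Draw all hidden vectors independently and uniformly from their spheres. In the noisy case, draw the $v_j$ uniformly from $\{\pm n^{-1/2}\}^n$ instead. For a unit vector $u$, the inequality $\|y-u\|^2\le1/2$ implies $\langle y/\|y\|,u\rangle\ge1/\sqrt2$. For fixed $y$ and $z$, the spherical cap bound and Hoeffding's inequality therefore give
$$\Pr(\|y-u_j\|^2\le\tfrac12)\le e^{-d_1/4},\qquad\Pr(\|z-v_j\|^2\le\tfrac12)\le e^{-n/4}.\tag{9}$$
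Fix the algorithm's random seed. Let it make $N\le Tq/2$ calls, and count its output as query $N+1$.

**An auxiliary game.** The game has stages $J=1,\dots,T$. In stage $J$, a query with $b_J>1/2$ is answered using
$$h_J=\|w\|^2-\sum_{l<J}W_l-\chi_J\pi(b_J).$$
A query with $b_J\le1/2$ is answered using $\|w\|^2-\sum_{l\le J}W_l$ and ends the stage.

Call a query in stage $J$ *lucky* if $a_l\le1/2$ for some $l\ge J$. Near any query that is not lucky, the answering function equals $h$. Using the same noise, the game and the real run thus agree until the first lucky query or the end of stage $T$.

The queries of stages $1,\dots,l$ are determined without using $u_l$. By (9), the probability of a lucky query is at most $(N+1)Te^{-d_1/4}\le1/8$. If none occurs, Lemma 1 shows that success requires finishing all stages within $N$ calls.

Call a stage *short* if it ends within $q$ queries. Finishing within $Tq/2$ calls requires at least $T/2$ short stages. We show below that each stage is short with probability at most $1/8$. Markov's inequality then bounds the success probability by $1/8+1/4$. Averaging over the seed and fixing the hidden vectors proves the lemma.

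For gradients, $q=1/2$ and no stage is short. In the other cases, replace $q$ by its integer part. Condition on the history before stage $J$ and on all hidden vectors except $v=v_J$. The law of $v$ is unchanged.

**Exact values.** Each answer, and whether the stage ends, depends on $v$ only through $\langle z,v\rangle$. Reveal this number. Orthonormalize the successive vectors $z$ into $e_1,\dots,e_q$, adding a new direction whenever $z$ lies in the previous span.

By rotational invariance and induction, $(\langle e_i,v\rangle)_{i\le q}$ has the law of the first $q$ coordinates of $v$. Its squared norm has mean $q/n$, and it is at least $1/2$ if the stage is short. This has probability at most $2q/n\le1/8$.

**Noisy values.** Let $Y$ be the transcript of $q$ queries all answered by $h_J$ plus noise. These queries agree with those of the game up to and including the one that ends the stage.

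Flipping coordinate $i$ of $v$ changes $h_J$ by at most $16|z_i|/\sqrt n$, and by zero if $\|z\|\ge3$. Write $v^{(i)}$ for the flipped vector and $\mathbb P_v$ for the law of $Y$. Independence of the coordinates of $v$ and the chain rule for relative entropy give
$$I(v;Y)\le\sum_iI(v_i;Y\mid v_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})\le\frac{1152\,q}{n\tilde\sigma^2}.$$
Let $E$ be the event that some query has $\|z-v\|^2\le1/2$. If $v$ and $Y$ were independent, (9) would bound its probability by $qe^{-n/4}\le e^{-n/8}$. Data processing therefore gives $I(v;Y)\ge\Pr(E)\,n/8-\ln2$. For $q\le cn^2\tilde\sigma^2$ and $n\ge C$, we obtain $\Pr(E)\le1/8$. ∎

## Appendix C: Proof of Lemma 3

(a) Exact values give $\lambda(x)$, which settles the FO case. Forward differences with step $\nu\le\min_is^i(x)/(2L)$ are safe and estimate each gradient within $\sqrt dM\nu/2$. Since $1+\|\lambda\|_1\le m\Lambda$, it suffices to require also $\nu\le c_0\eta/(mM\sqrt d)$.

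(b) Let $\theta=c_0\eta/(18Lm)$. Averaging $O(\sigma^2(\theta\alpha)^{-2}\ln(2m/\delta))$ calls at $x$ gives estimates $\hat s^i$ of all slacks with relative error at most $\theta$, with probability at least $1-\delta/2$. This cost is within the claimed bound because $m\le d^2$.

Put $\hat\lambda^i=-\psi'(\hat s^i)$. Its relative error is at most $3\theta$. So $\hat\Lambda=\frac32(1+\|\hat\lambda\|_\infty)$ satisfies (1), and
$$\|\nabla_x\mathcal L(x,\hat\lambda)-\nabla B(x)\|\le3\theta Lm\Lambda\le c_0\eta\Lambda/6.\tag{10}$$

Let $\nu=c_0\alpha/(12(L+M))$, so that the ball of radius $\nu$ around $x$ is feasible. Let $\tilde{\mathcal L}$ denote a fresh noisy value of $\mathcal L(\cdot,\hat\lambda)$. For a uniform unit vector $e$, put
$$X=\frac d{2\nu}\big(\tilde{\mathcal L}(x+\nu e)-\tilde{\mathcal L}(x-\nu e)\big)e.$$
By the divergence theorem, $\mathbb EX$ is the average of $\nabla_x\mathcal L(\cdot,\hat\lambda)$ over that ball (Flaxman et al., 2005). The bias is at most $2Mm\Lambda\nu\le c_0\eta\Lambda/6$.

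The noiseless part of $X$ has norm at most $2dLm\Lambda$. By independence across indices, the noise in $\tilde{\mathcal L}$ is $2\sigma\sqrt m\Lambda$-sub-Gaussian. Since $\sigma/\alpha\ge m$, we get
$$\Pr(\|X-\mathbb EX\|\ge t)\le2e^{-t^2/(2b^2)}\quad\text{for all }t\ge0,\qquad b=O(d\sigma\sqrt m\Lambda/\alpha).$$
Under this tail bound, the mean of $N$ independent copies is within $Cb\sqrt{\ln(4d/\delta)/N}$ of $\mathbb EX$ with probability at least $1-\delta/2$ (Jin et al., 2019). The stated number of calls makes this at most $c_0\eta\Lambda/6$. Adding the three errors gives (1). ∎

## Appendix D: Proof of Lemma 5

Write $\omega^i=\psi''(s^i)$. Direct computation gives
$$\lambda^i\ge\eta/s^i,\qquad\eta/(s^i)^2\le\omega^i\le(\lambda^i)^2/\eta.\tag{11}$$
At the anchor, $s^i\ge\eta/\Gamma$ and $1+\|\lambda\|_1\le\kappa\Gamma$. Also $M\kappa\Gamma\le\rho/64$.

Let $x=\bar x+a+b\in U$. Since $R\le\sqrt{\eta/(128\rho)}$, we have $\|x-\bar x\|^2\le\eta/(64\rho)$. Each of the three quantities
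$$|\langle\nabla f^i(\bar x),a\rangle|\le\|a\|_H/\sqrt{\omega^i(\bar x)},\qquad LR,\qquad\tfrac M2\|x-\bar x\|^2$$
is at most $s^i(\bar x)/64$. Taylor's inequality and the first exit argument prove the slack bound. It follows that each $\lambda^i$ and $\omega^i$ changes by a factor in $[4/5,5/4]$. This gives the bounds on $\Lambda$.

For any vector $u$,
$$\sum_i\omega^i(\bar x)\langle\nabla f^i(x)-\nabla f^i(\bar x),u\rangle^2\le\frac{(\kappa\Gamma)^2}\eta\,M^2\frac\eta{64\rho}\|u\|^2\le\frac{\|u\|_H^2}{512^2}.$$
By the triangle inequality, replacing the gradients in $H$ by those at $x$ changes $\|u\|_H$ by a factor within $1\pm1/512$. Replacing the weights as well gives $H/2\preceq H(x)\preceq2H$.

Along the segment from $x$ to $x+v$, each map $\theta\mapsto\nabla f^i(x+\theta v)$ is $M\|v\|$-Lipschitz. Apply the product rule almost everywhere to $\nabla B=\nabla f^0+\sum_i\lambda^i\nabla f^i$. This gives (6) with
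$$G=\int_0^1H(x+\theta v)\,d\theta,\qquad\|e\|\le2M\kappa\Gamma\|v\|\le\rho\|v\|/32.$$
Consequently,
$$\tfrac{15}{32}\|v\|_H^2-\rho\|v\|^2\le\langle\nabla B(x+v)-\nabla B(x),v\rangle\le2\|v\|_H^2.$$
Apply this to $\theta v$, divide by $\theta$, and integrate over $(0,1]$ to obtain (7). ∎

## Appendix E: Proof of Theorem 2

Fix an epoch, and note that $\beta=c_0\sqrt\rho R$. On $U$, the error in (1) is at most $c_0\eta\Gamma=c_0\rho R$. In the norm $\|\cdot\|_{H^{-1}}$, it is at most $\beta$.

**Moves are safe and productive.** Suppose $\|x-\bar x\|_H\le\sqrt\eta/64$. Then $x+v\in U$. By (6), $y=Gv+e'$ with $\|e'\|\le\rho\|v\|/16$, and hence $\|e'\|_{H^{-1}}\le\|v\|_H/16$. Therefore
$$\tfrac7{16}\|v\|_H^2\le Q\le\tfrac{33}{16}\|v\|_H^2,\qquad\|y\|_{H^{-1}}\le\tfrac{33}{16}\|v\|_H.\tag{12}$$
In particular $Q>0$, so $P$ stays positive definite.

A move has $H$-length at most $2\beta$, and $2\beta n_0\le\sqrt\eta/64$. By induction, all iterates and probes of the epoch lie in $U$. By (7), each move changes $B$ by at most
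$$-8\beta^2+2\beta^2+4\beta^2=-2\beta^2.$$
An epoch with $n_0$ moves uses at most $5n_0$ calls. All such epochs together therefore use at most $C\Delta/\beta^2$ calls, which is the first term in the theorem.

**Many stalls imply a nearly stationary point.** Consider the potential
$$\Psi(P)=\operatorname{tr}(H^{-1}P)-\ln\det(H^{-1}P)-d\ge0.$$
Apply Hadamard's inequality to the $m\times m$ Gram form of $\det(H/\rho)$. With (11) and $\ln(1+t^2)\le t$, this gives
$$\Psi(\rho I)\le\ln\det(H/\rho)\le\sum_i\ln\Big(1+\frac{L^2\lambda^i(\bar x)^2}{\eta\rho}\Big)\le\frac{L\kappa\Gamma}{\sqrt{\eta\rho}}\le\sqrt{\frac{C_0\kappa}\eta}\le n_0.$$

For one update, put $a=\|Pv\|_{H^{-1}}^2/\|v\|_P^2$ and $b=\|v\|_H^2/\|v\|_P^2$. Since $Pv$ is a negative multiple of $g$,
$$\sqrt{ab}=\frac{\|g\|_{H^{-1}}\|v\|_H}{-\langle g,v\rangle}\ge1.\tag{13}$$
The update multiplies $\det P$ by $Q/\|v\|_P^2\ge7b/16$. It changes the trace term by $-a+\|y\|_{H^{-1}}^2/Q\le-a+10$. Using $a-\ln a\ge1$, the change in $\Psi$ is at most $10-\ln(ab)$.

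An epoch has at most $2n_0$ updates, so the nonnegative numbers $\ln(ab)$ sum to at most $21n_0$. If it has $n_0$ stalls, one of them has $\ln(ab)\le21$. At that stall point $z_0$, we have $-\langle g,v\rangle<16\beta\|v\|_H$ by (12). Then (13) gives
$$\|\nabla B(z_0)\|_{H^{-1}}\le(16e^{21/2}+1)\beta\le10^6\beta=\sqrt\rho R/100.\tag{14}$$

**Step 6 succeeds.** Each path in step 6 has length at most $R/16$ and stays in $U$. Since $\|\lambda(\bar x)\|_2^2\le\kappa\Gamma^2$, we have $\|H\|\le\rho+L^2\kappa\Gamma^2/\eta\le\rho J_0$.

Suppose the path from $z_0$ makes all $J_0$ steps without stopping. By (7), each step changes $B$ by at most
$$-\frac R{16J_0}\,\eta\Gamma\Big(\frac14-c_0-\frac1{16}\Big)\le-\frac{\rho R^2}{128J_0}.$$
The total change is at most $-\rho R^2/128$. Let $u$ be the total displacement. By (7) and (14), the same change is at least
$$-\frac{\sqrt\rho R}{100}\|u\|_H+\frac15\|u\|_H^2-\frac{\rho R^2}{512}\ge-\Big(\frac1{8000}+\frac1{512}\Big)\rho R^2.$$
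This is a contradiction, so the algorithm stops. The last epoch, including step 6, uses at most $Cn_0J_0$ calls. This is the second term in the theorem.

At the returned point, $\|g\|\le\eta\Gamma/4\le3\eta\Lambda/4$. By (1), $\|\nabla B\|\le\eta\Lambda$. For $\tau=0$ we also have $\lambda^is^i=\eta$, so Lemma 3(a) gives the final claim. ∎

## Appendix F: Proof of Theorem 3

We have $B\ge B_\eta$ and $B(x_0)-B_\eta(x_0)\le m\tau\le1$. So the gap of $B$ is at most $\Delta+1$. At any point with $B(x)\le B(x_0)$,
$$\eta\tau/s^i(x)\le B(x)-B_\eta(x)\le\Delta+1.$$
As long as all previous calls satisfy (1), Appendix E shows that every anchor lies in this sublevel set. By Lemma 5, the next barrier call has slacks at least
$$\alpha=\frac{\eta\tau}{2(\Delta+1)}=\Theta(\eta/m).$$
Apply Lemma 3(b) and a union bound over the $O(m/\eta^2)$ barrier calls. Since $m/\eta^2\le d^4$, this proves safety and the measurement count.

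It remains to choose the multipliers. Take $\hat s$ and $\hat\lambda$ from the last call, made at the output $x$. Theorem 2 and (10) give
$$\|\nabla_x\mathcal L(x,\hat\lambda)\|\le2\eta(1+\|\hat\lambda\|_\infty).$$
Return $\mu=\hat\lambda/\vartheta$, where $\vartheta=\max\{1,\frac12(1+\tau/\min_i\hat s^i)\}$. Then $\mu^i\hat s^i\le2\eta$, so $\mu^is^i(x)\le4\eta$.

If $\vartheta=1$, we are done. Otherwise $\min_i\hat s^i<\tau\le\eta^2/L$, and $\|\mu\|_\infty=2\eta/\min_i\hat s^i>2L/\eta$. Since
$$\nabla_x\mathcal L(x,\mu)=\vartheta^{-1}\nabla_x\mathcal L(x,\hat\lambda)+(1-\vartheta^{-1})\nabla f^0(x),$$
its norm is at most $2\eta(1+\|\mu\|_\infty)+L\le3\eta(1+\|\mu\|_\infty)$. ∎

## Appendix G: Proof of Theorem 4

**Lower bound.** Use (3) with $x_0=(1,0,0)$ and the largest $k\le m$ satisfying (2). For $p\ge2$, this is $k=m$. For $p<2$, it is $k=\min\{m,\lfloor(32\eta)^{-2p/(2-p)}\rfloor\}$. As in Theorem 1, Lemmas 2 and 4 give $N\ge ck^{1-1/p}/\eta^2$. This is the claimed bound, because
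$$2+\frac{2(p-1)}{2-p}=\frac2{2-p}.$$

**Upper bound.** Let $k=m$ for $p\ge2$, and $k=\min\{m,\lceil(4L/\eta)^{2p/(2-p)}\rceil\}$ for $p<2$. Put $\kappa=k^{1-1/p}$.

We use a weighted feasible direction step in the style of Topkis and Veinott (1967). At a strictly feasible $x$, solve
$$-V=\min_v\Big[\max\Big\{\frac{\langle\nabla f^0,v\rangle}\kappa,\ \max_{i\ge1}\big(f^i+\langle\nabla f^i,v\rangle\big)\Big\}+\frac M2\|v\|^2\Big].$$
Let $V_0=\eta^2/(32LM\kappa^2)$. If $V\ge V_0$, move to $x+v$. The quadratic upper model of each constraint is convex and negative at both ends of the step. The first exit argument therefore shows that the step is strictly feasible. It lowers $f^0$ by at least $\kappa V_0$. So $V<V_0$ after $O(\kappa/\eta^2)$ steps.

By minimax duality, there is then a probability vector $(\mu_0,\dots,\mu_m)$ with
$$\sum_{i\ge1}\mu_is^i+\frac1{2M}\Big\|\frac{\mu_0}\kappa\nabla f^0+\sum_{i\ge1}\mu_i\nabla f^i\Big\|^2=V<V_0.$$
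The norm here is at most $\eta/(4\kappa)$. Put $\mu_0'=\mu_0+\eta/(4L)$ and $\lambda^i=\kappa\mu_i/\mu_0'$. Then
$$\|\nabla_x\mathcal L(x,\lambda)\|\le\frac\eta{2\mu_0'}\le\frac\eta2\Big(1+\frac{\|\lambda\|_1}\kappa\Big),\qquad\sum_i\lambda^is^i\le\frac{4L\kappa V_0}\eta\le\frac\eta2.\tag{15}$$
If $k=m$ or $\lambda=0$, then $\|\lambda\|_1/\kappa\le\|\lambda\|_p$ and we are done.

Otherwise apply Maurey's sampling argument (Pisier, 1981), which needs no further calls. Draw $k$ independent indices from the distribution $\lambda/\|\lambda\|_1$. Let $\tilde\lambda$ give weight $\|\lambda\|_1/k$ to each draw. Then $\mathbb E\tilde\lambda=\lambda$ and
$$\mathbb E\Big\|\sum_i(\tilde\lambda^i-\lambda^i)\nabla f^i\Big\|^2\le\frac{L^2\|\lambda\|_1^2}k.$$
By Markov's inequality, with probability at least $1/4$ we have both $\sum_i\tilde\lambda^is^i\le\eta$ and
$$\Big\|\sum_i(\tilde\lambda^i-\lambda^i)\nabla f^i\Big\|\le\frac{2L\|\lambda\|_1}{\sqrt k}\le\frac{\eta\|\lambda\|_1}{2\kappa}.$$
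The last step uses $k^{1/p-1/2}\ge4L/\eta$. Resample until both conditions hold.

The vector $\tilde\lambda$ has at most $k$ nonzero entries and the same $\ell_1$-norm as $\lambda$. Hence $\|\lambda\|_1/\kappa\le\|\tilde\lambda\|_p$. Together with (15), this shows that $(x,\tilde\lambda)$ is an $(\eta,p)$-KKT pair. ∎
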